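# An optimal trust region Newton method for monotone variational inequality problems of arbitrary asymmetry

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that, on a closed convex set $X$, the Jacobian of $F$ is $M$-Lipschitz and its symmetric part has eigenvalues in $[\mu,L]$ with $\mu>0$. The skew-symmetric part may be arbitrarily large. Given these constants and a bound $R$ on the initial distance to the solution, we construct a trust region Newton method controlled by the regularized gap function. It comes within distance $\mu/M$ of the solution, where quadratic convergence sets in, after $O(1+\kappa\ell(1+\ell))$ linearized subproblems. Here $\kappa=L/\mu$ and $\ell=\ln(1+(MR/\mu)^{2/5}/\kappa)$. For fixed $\kappa$, this replaces the known order $(MR/\mu)^{2/5}$ by $\ln^2(MR/\mu)$. When $\kappa$ and $MR/\mu$ exceed an absolute constant and the dimension is large, the bound is optimal, even for randomized methods and convex-concave saddle problems. If the eigenvalue bounds hold on all of $R^n$, the Lipschitz assumption can be dropped: random difference Jacobians reach distance $\varepsilon\le R$ in $O(\kappa\ln(2n)\ln(2R/\varepsilon))$ expected steps. This is the optimal number of parallel rounds, with polynomially many evaluations per round, when $\kappa$ and $R/\varepsilon$ lie between an absolute constant and $n^{1/12}$.

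*Key words:* variational inequality problem, Newton's method, trust region, regularized gap function, asymmetry, oracle complexity.

## 1. Introduction

Let $X\subseteq R^n$ be nonempty, closed and convex, and let $F:R^n\to R^n$ be continuously differentiable with Jacobian $F'$. The problem $VI(X,F)$ asks for a point $x^*\in X$ such that

$$\langle F(x^*),x-x^*\rangle\ge0\quad\text{for all }x\in X.$$

Newton's method replaces $x$ by the solution $Z(x)$ of the linearized problem $VI(X,F(x)+F'(x)(\cdot-x))$.

Marcotte and Dussault [12] globalized this method for monotone problems on compact sets by means of the gap function. Taji, Fukushima and Ibaraki [19] used Fukushima's regularized gap function [5] for strongly monotone problems. Zhang and Yang [24] combined that function with a trust region step, and proved convergence when $F'$ is positive definite on $X$ and the initial level set is bounded. In these global convergence theorems, the hypothesis on the Jacobian concerns only its symmetric part

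$$S(x):=\tfrac12\big(F'(x)+F'(x)^T\big).$$

They give no global rate. We ask to what extent the symmetric part also determines the *speed* at which the problem can be solved.

We make the classical assumptions of Newton's method for minimization, with the eigenvalue bounds imposed on $S$. For all $x,y\in X$,

$$\mu I\preceq S(x)\preceq LI, \tag{1}$$

$$\|F'(x)-F'(y)\|\le M\|x-y\|, \tag{2}$$

where $\mu\ge0$ and $L,M>0$. To keep track of the asymmetry we also write

$$\|F'(x)\|\le L_1,\qquad L\le L_1\le\infty. \tag{3}$$

The value $L_1=\infty$ is allowed, so (3) is no restriction. For a saddle mapping $F=(\nabla_1\mathcal L,-\nabla_2\mathcal L)$, condition (1) concerns the two diagonal blocks of the Hessian of $\mathcal L$ and leaves the coupling block free.

Let $x^0\in X$ and $\|x^0-x^*\|\le R$. For $\mu>0$, put

$$\kappa=\frac L\mu,\qquad \kappa_1=\frac{L_1}\mu,\qquad Q=\frac{MR}\mu,\qquad \ell=\ln\Big(1+\frac{Q^{2/5}}\kappa\Big).$$

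Newton's method converges quadratically from distance $\mu/M$, so the question is how long it takes to get there.

Two kinds of dimension-free bounds are known. First-order methods need $O(\kappa_1)$ steps per digit [17]. The dependence on the asymmetry is unavoidable for them, already for quadratic saddle problems [22]. Second-order methods need a power of $Q$. The exponent $2/3$ goes back to Monteiro and Svaiter [15]. For monotone problems it was recently lowered to $2/5$, and shown to be optimal, in [6, 21, 23]. Restarting these methods gives the order $Q^{2/5}$. Bounds that ignore the skew-symmetric part are classical for linear systems [2], or when that part is a given linear operator that can be split off [20]. For second-order lower bounds in the symmetric case, see [1].

In this paper we show that the number of steps is

$$\mathcal N:=\min\{\kappa\ell,\kappa_1\}\,(1+\ell). \tag{4}$$

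More precisely, our method uses $O(1+\mathcal N)$ linearized subproblems. If $\kappa$ and $Q$ exceed an absolute constant and $n$ is large, every method that evaluates $F$ and its derivatives needs a constant multiple of $\mathcal N$ steps.

We always have $\mathcal N\le2Q^{2/5}$. For fixed $\kappa$ and large $Q$, we have $\mathcal N=O(\ln^2Q)$ whatever the asymmetry is. Thus asymmetry raises the complexity only until $L_1$ reaches $L\ell$. We obtain corresponding upper and lower bounds for $\mu=0$. We also treat mappings that satisfy only (1), on all of $R^n$, for which the price of arbitrary asymmetry is a factor $\ln n$.

The upper bounds rest on a Taylor estimate in which $M$ appears only inside a logarithm. It has relatives in analysis: John's work on rotation and strain [7], Reimann's estimates for vector fields of bounded distortion [18], and the logarithmic inequality of Beale, Kato and Majda [3]. A sharp factor $\ln n$ occurs in the approximation of almost isometries by Kalton [8] and Matoušková [13], which is related to the Kalton–Peck space [9]. The idea of linearizing a proximal subproblem at a predicted point, with square-summable prediction errors, is taken from [6]. Prescribed proximal steps with an inner loop are used in [10, 23]. Here the predicted point is Fukushima's projection point, and the decrease of the regularized gap function pays for the inner loop.

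Section 2 contains the Taylor estimate. Section 3 describes the algorithm and shows that it is well defined. Section 4 proves the upper bounds and Section 5 the lower bounds. Section 6 contains some remarks. Constants in $O(\cdot)$ and $\asymp$ are absolute.

## 2. Preliminaries

We write $B(y,\Delta)$ for the closed Euclidean ball.

**Definition 2.1** For a mapping $T$, a number $\lambda>0$ and $x\in X$, let

$$f_\lambda(x;T):=\max_{u\in X}\Big\{\langle T(x),x-u\rangle-\frac\lambda2\|x-u\|^2\Big\},\qquad r_\lambda(x;T):=\sqrt{2\lambda f_\lambda(x;T)}.$$

The maximizer is $H(x):=Proj_X(x-T(x)/\lambda)$.

This is the regularized gap function of [5]. We need four elementary properties; compare [5, 19].

**Lemma 2.1** *Let $x\in X$.*

(i) *For all $u\in X$, $f_\lambda(x;T)\ge\langle T(x),x-u\rangle-\frac\lambda2\|x-u\|^2+\frac\lambda2\|u-H(x)\|^2$.*

(ii) *$r_\lambda(x;T)$ is nondecreasing in $\lambda$.*

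(iii) *$r_\lambda(x;\tilde T)\le r_\lambda(x;T)+\|\tilde T(x)-T(x)\|$.*

(iv) *If $T$ is strongly monotone on $X$ with modulus $\gamma\le\lambda$ and $\bar x$ solves $VI(X,T)$, then $\gamma\|x-\bar x\|\le r_\lambda(x;T)$.*

*Proof.* Part (i) expresses the strong concavity of the maximized function. For (ii), note that $\lambda f_\lambda$ is the maximum of $\langle T(x),w\rangle-\frac12\|w\|^2$ over $\lambda(x-X)$, and these sets increase with $\lambda$.

For (iii), put $v=\tilde T(x)-T(x)$. Part (i) gives

$$f_\lambda(x;\tilde T)\le f_\lambda(x;T)+\|v\|\,\|x-H(x)\|+\frac{\|v\|^2}{2\lambda}.$$

With $u=x$ it also gives $\lambda\|x-H(x)\|\le r_\lambda(x;T)$, and (iii) follows.

Finally, the choice $u=\bar x$ shows that $f_\gamma(x;T)\ge\frac\gamma2\|x-\bar x\|^2$. Now (iv) follows from (ii). □

The next lemma controls second differences of $F$ by the symmetric part alone.

**Lemma 2.2** *Assume* (1). *Let $a,b,c\in X$, $m=\frac12(a+b)$ and $\delta=\frac12(F(a)+F(b))-F(m)$. Then*

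$$\langle\delta,m-c\rangle\le L\Big(\|m-c\|^2+\tfrac14\|a-b\|^2\Big).$$

*If $X=R^n$, then $\|\delta\|\le L\|a-b\|$.*

*Proof.* Put $E(x,y)=\langle F(x)-F(y),x-y\rangle$, so that $0\le E(x,y)\le L\|x-y\|^2$. Expanding the inner products gives

$$\langle\delta,m-c\rangle=\tfrac12E(a,c)+\tfrac12E(b,c)-\tfrac14E(a,b)-E(m,c).$$

Drop the last two terms and apply the parallelogram law. For the second assertion, take $m-c$ in the direction of $\delta$ and of length $\|a-b\|/2$. □

Set

$$e(y,z):=F(z)-F(y)-F'(y)(z-y),\qquad \omega(\Delta):=4\min\Big\{L\ln\Big(1+\frac{M\Delta}L\Big),\,L_1\Big\}.$$

**Lemma 2.3** *Assume* (1)–(3). *If $y,z\in X$ and $\|z-y\|\le\Delta$, then*

$$\langle e(y,z),z-u\rangle\le\omega(\Delta)\,\Delta\max\{\Delta,\|z-u\|\}\quad\text{for all }u\in X. \tag{5}$$

*In particular, $\|e(y,z)\|\le\omega(\Delta)\Delta$ if $X=R^n$.*

*Proof.* By moving $u$ towards $z$, we may assume that $\|z-u\|\le\Delta$. Put $h=z-y$ and $D_t=(F(y+th)-F(y))/t$ for $0<t\le1$. Apply Lemma 2.2 with

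$$a=y,\qquad b=y+th,\qquad c=y+\tfrac t2(u-y).$$

Then $\delta=\frac t2(D_t-D_{t/2})$ and $m-c=\frac t2(z-u)$. Hence

$$\langle D_t-D_{t/2},z-u\rangle\le L(\|z-u\|^2+\|h\|^2)\le2L\Delta^2.$$

By (2), $\|D_t-F'(y)h\|\le Mt\Delta^2/2$. Put $s=M\Delta/L$. Telescoping from $t=1$ to $t=2^{-j}$ yields

$$\langle e(y,z),z-u\rangle\le L\Delta^2(2j+s2^{-j-1}).$$

For $j=\lfloor\log_2(1+s)\rfloor$, the last factor is at most $2\log_2(1+s)+s/(1+s)\le4\ln(1+s)$. The bound involving $L_1$ follows from $\|e(y,z)\|\le2L_1\Delta$. □

## 3. Algorithm

The algorithm uses two procedures. The first applies Newton's method with a fixed trust region radius to a mapping $G$.

**Procedure** $\mathrm{Newton}(G,y,\Delta)$

Find $z\in X\cap B(y,\Delta)$ such that

$$\langle G(y)+G'(y)(z-y),u-z\rangle\ge0\quad\text{for all }u\in X\cap B(y,\Delta). \tag{6}$$

If $\|z-y\|<\Delta$, return $z$. Otherwise set $y:=z$ and repeat.

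For $\gamma,\rho>0$, let $\lambda=\lambda(\gamma,\rho)$ be the least number $\lambda\ge\gamma$ with $\lambda\ge16\,\omega(\rho(\gamma/\lambda)^{3/2})$. Since $\omega$ is continuous and nondecreasing, this number exists and is nondecreasing in both $\gamma$ and $\rho$. Put

$$K=K(\gamma,\rho):=\lambda/\gamma,\qquad \Delta:=\rho K^{-3/2}. \tag{7}$$

The second procedure updates the current point $x$ with these parameters.

**Procedure** $\mathrm{Stage}(T,\gamma,\rho)$

While $r_\lambda(x;T)>\gamma\rho$, replace $x$ by $\mathrm{Newton}(T+\lambda(\cdot-x),H(x),\Delta)$, where $H(x)=Proj_X(x-T(x)/\lambda)$.

Write $F_\gamma:=F+\gamma(\cdot-x^0)$. The algorithm has a parameter $\gamma_*>0$. When $\mu>0$ we take $\gamma_*=\mu$.

**Algorithm 3.1**

Step 0. Let $J\ge0$ be the least integer with $2^J\gamma_*\ge16\omega(R)$. Set $\gamma:=2^J\gamma_*$ and $x:=\mathrm{Newton}(F_\gamma,x^0,R)$.

Step 1. While $\gamma>\gamma_*$, set $\gamma:=\gamma/2$ and run $\mathrm{Stage}(F_\gamma,\gamma,R)$. If $\mu=0$, stop after this step.

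Step 2. Run $\mathrm{Stage}(F,\mu,\rho)$ for $\rho=R,R/2,R/4,\dots$, ending with the first $\rho\le\mu/M$.

Step 3. Repeat $x:=Z(x)$.

For the rest of this section we assume (1)–(3) and that some solution $x^*$ satisfies $\|x^0-x^*\|\le R$.

**Lemma 3.1** *Let $G-F$ be affine with matrix $cI$, where $c\ge\lambda\ge16\omega(\Delta)$. Let $\bar z$ solve $VI(X,G)$, and let $y\in X$. Then $\mathrm{Newton}(G,y,\Delta)$ stops after at most $1+2\|y-\bar z\|^2/\Delta^2$ subproblems. Its output satisfies $\|z-\bar z\|\le\Delta/4$, and there is a vector $v$ such that*

$$\|v\|\le\frac{\lambda\Delta}{16},\qquad \langle G(z)-v,z-u\rangle\le\frac{\lambda\Delta^2}{16}\quad\text{for all }u\in X. \tag{8}$$

*Proof.* Problem (6) has a unique solution because its matrix is positive definite. The first vector in (6) equals $G(z)-e(y,z)$.

Suppose that $\|z-y\|<\Delta$ or $\langle z-y,z-\bar z\rangle>0$. Then $z+t(\bar z-z)$ is feasible in (6) for small $t>0$. Strong monotonicity and (5) give

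$$\lambda\|z-\bar z\|^2\le\langle G(z),z-\bar z\rangle\le\langle e(y,z),z-\bar z\rangle\le\frac{\lambda\Delta}{16}\max\{\Delta,\|z-\bar z\|\}.$$

Thus $\|z-\bar z\|\le\Delta/4$.

Consequently every step satisfies $\langle z-y,z-\bar z\rangle\le\Delta^2/4$. For a step of length $\Delta$ this implies

$$\|z-\bar z\|^2\le\|y-\bar z\|^2-\Delta^2/2,$$

which bounds the number of steps.

At the last step the ball constraint is inactive, so (6) holds for all $u\in X$. By (5),

$$\sup_{u\in X}\ \min_{\|v\|\le\lambda\Delta/16}\langle G(z)-v,z-u\rangle\le\frac{\lambda\Delta^2}{16}.$$

The function is affine in each variable and the ball is compact. The minimax theorem therefore gives (8). □

**Proposition 3.1** *Let $T$ be $F$ or one of its regularizations above, and let $T$ be strongly monotone on $X$ with modulus $\gamma$. If $r_\lambda(x;T)\le4\gamma\rho$ initially, then $\mathrm{Stage}(T,\gamma,\rho)$ stops after at most $68K(\gamma,\rho)$ subproblems.*

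*Proof.* Write $f=f_\lambda(\cdot;T)$ and $\Theta=\lambda\Delta^2$. By (7), the stopping test is $f\le K\Theta/2$, and initially $f\le8K\Theta$.

Consider one pass from $x$ to $z$, and put $d=x-z$. By (8),

$$\langle T(z),z-u\rangle\le\langle\lambda d+v,z-u\rangle+\Theta/16\quad\text{for all }u\in X. \tag{9}$$

Therefore

$$f(z)\le\frac{\|\lambda d+v\|^2}{2\lambda}+\frac\Theta{16}. \tag{10}$$

Strong monotonicity and (9) with $u=x$ give

$$\langle T(x),d\rangle\ge(\gamma+\lambda)\|d\|^2+\langle v,d\rangle-\Theta/16.$$

Insert this into Lemma 2.1(i) with $u=z$, and subtract (10). The terms $\langle v,d\rangle$ cancel, and we obtain

$$f(x)-f(z)\ge\gamma\|d\|^2+\frac\lambda2\|z-H(x)\|^2-\frac\Theta4. \tag{11}$$

By Lemma 3.1, the number $\nu$ of subproblems in this pass satisfies

$$\nu\le1+\frac{2(\|z-H(x)\|+\Delta/4)^2}{\Delta^2}\le\frac54+\frac{4\|z-H(x)\|^2}{\Delta^2}.$$

Hence $\nu\le8(f(x)-f(z))/\Theta+4$ in every pass.

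If the pass is not the last one, then $f(z)>K\Theta/2$, and (10) gives $(\|d\|+\Delta/16)^2>(K-\frac18)\Delta^2$. Since $K\ge1$, it follows that $\|d\|^2\ge\frac34K\Delta^2$, that is, $\gamma\|d\|^2\ge\frac34\Theta$. In this case (11) gives $\nu\le8(f(x)-f(z))/\Theta$.

Summing over the passes and using $f\ge0$, we find at most $64K+4\le68K$ subproblems. □

**Proposition 3.2** *Every stage of Algorithm* 3.1 *satisfies the hypothesis of Proposition* 3.1, *so the algorithm is well defined. At the end of Step* 1,

$$r_{\gamma_*}(x;F_{\gamma_*})\le\gamma_*R,\qquad \|x-x^0\|\le2R. \tag{12}$$

*After each stage of Step* 2, *$\|x-x^*\|\le\rho$.*

*Proof.* Let $x_\gamma$ solve $VI(X,F_\gamma)$. Monotonicity gives $\langle x_\gamma-x^0,x^*-x_\gamma\rangle\ge0$, whence $\|x_\gamma-x^0\|\le R$.

In Step 0 we have $\lambda(\gamma,R)=\gamma$. By Lemma 3.1, this step takes at most three subproblems, and (8) yields

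$$r_{\lambda(\gamma,R)}(x;F_\gamma)\le\gamma R.$$

Every completed stage of Step 1 ends with the same inequality. By Lemma 2.1(iv), it implies $\|x-x^0\|\le2R$.

The parameter $\lambda$ never increases during the algorithm. By Lemma 2.1(ii) and (iii), a stage of Step 1 therefore starts with $r_\lambda\le2\gamma R+2\gamma R$. The first stage of Step 2 starts with $r_\lambda\le3\mu R$, and each later one with $r_\lambda\le2\mu\rho$. The remaining assertions follow from Lemma 2.1(ii) and (iv). □

## 4. Global and quadratic convergence

For $\gamma,\rho>0$, define

$$\mathcal K(\gamma,\rho):=\min\Big\{\frac L\gamma\ln\Big(1+\frac\gamma L\Big(\frac{M\rho}\gamma\Big)^{2/5}\Big),\ \frac{L_1}\gamma\Big\}.$$

Thus $\mathcal N=\mathcal K(\mu,R)(1+\ell)$. For $c\ge1$, monotonicity and concavity of the logarithm give

$$c^{-1}\mathcal K(\gamma,\rho)\le\mathcal K(c\gamma,\rho)\le c^{-2/5}\mathcal K(\gamma,\rho). \tag{13}$$

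**Proposition 4.1** *Under the assumptions of Section* 3, *$K(\gamma,\rho)\le1+160\,\mathcal K(\gamma,\rho)$. If $\gamma_*\le L$, then Steps* 0 *and* 1 *use $O(1+\mathcal K(\gamma_*,R))$ subproblems.*

*Proof.* Put $a=L/\gamma$ and $t=(M\rho/\gamma)^{2/5}/a$. If $K\ge a\ln(1+t)$ and $\Delta=\rho K^{-3/2}$, then

$$1+\frac{M\Delta}L\le1+\frac{t^{5/2}}{\ln^{3/2}(1+t)}\le1+t(1+t)^{3/2}\le(1+t)^{5/2}.$$

So $\gamma K\ge16\omega(\Delta)$ holds whenever $K\ge160a\ln(1+t)$. It also holds whenever $K\ge64L_1/\gamma$. This proves the first assertion.

By Proposition 3.1 and (13), Steps 0 and 1 cost $O(1+J+\mathcal K(\gamma_*,R))$. Since $\omega(R)\le4\min\{MR,L_1\}$,

$$J=O\big(1+\ln(1+\min\{MR,L_1\}/\gamma_*)\big).$$

Take $a$ and $t$ at $(\gamma_*,R)$. Then $a\ge1$, and

$$\ln(1+MR/\gamma_*)\le\tfrac52\ln(1+at)\le\tfrac52a\ln(1+t).$$

Hence $J=O(1+\mathcal K(\gamma_*,R))$. □

We can now prove the main upper bound.

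**Theorem 4.1** *Assume* (1)–(3) *on $X$ with $\mu>0$, and let $\|x^0-x^*\|\le R$. Algorithm* 3.1 *reaches $\|x-x^*\|\le\mu/M$ after $O(1+\mathcal N)$ subproblems and evaluations of $F$ and $F'$. From then on it converges quadratically, and after $i$ further steps*

$$\|x-x^*\|\le\frac{2\mu}M\,2^{-2^i}.$$

*Proof.* Steps 0 and 1 are covered by Proposition 4.1. Put $t=Q^{2/5}/\kappa$. Step 2 has $O(1+\ln(1+\kappa t))$ stages, and

$$\ln(1+\kappa t)\le\min\{\kappa\ell,\ \ln\kappa+\ell\}\le\mathcal N.$$

It remains to sum the numbers

$$\mathcal K(\mu,2^{-i}R)=\min\{\kappa\ln(1+2^{-2i/5}t),\ \kappa_1\},\qquad i\ge0.$$

There are $O(\ell)$ indices with $2^{-2i/5}t>1$, and each contributes at most $\mathcal K(\mu,R)$. The other terms are dominated by a geometric series with sum $O(\kappa\min\{t,1\})=O(\mathcal K(\mu,R))$. The total is $O(\mathcal N)$. By Proposition 3.2, Step 2 ends with $\|x-x^*\|\le\mu/M$.

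For Step 3, add the inequalities defining $Z(x)$ and $x^*$. This gives

$$\mu\|Z(x)-x^*\|^2\le\langle e(x,x^*),Z(x)-x^*\rangle.$$

Hence $\|Z(x)-x^*\|\le\frac M{2\mu}\|x-x^*\|^2$, and the last assertion follows. □

As in [24], one may assume only that $F'$ is positive definite on $X$. If $F'$ is locally Lipschitz and a solution lies in $B(x^0,R)$, then Theorem 4.1 applies on the compact set $X\cap B(x^0,R)$, with the constants of that set.

**Theorem 4.2** *Assume* (1)–(3) *on $X$ with $\mu=0$, and let a solution lie in $B(x^0,R)$. Let $0<\varepsilon\le LR$ and $\gamma_*=\varepsilon/(3R)$. After $O(1+\mathcal K(\varepsilon/R,R))$ subproblems, Algorithm* 3.1 *returns $x\in X$ with*

$$\langle F(x),x-u\rangle\le\varepsilon R\quad\text{for all }u\in X\cap B(x,R).$$

*For $X=R^n$ this means $\|F(x)\|\le\varepsilon$.*

*Proof.* The count follows from Proposition 4.1 and (13). For such $u$, (12) gives $\langle F_{\gamma_*}(x),x-u\rangle\le\gamma_*R^2$. Removing the regularization adds at most $2\gamma_*R^2$. □

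We next remove assumption (2). To do so, we replace the Jacobian by differences taken at the scale of the trust region. Let $u_1,\dots,u_n$ be the columns of a Haar distributed matrix $U\in SO(n)$, and put

$$A=\sum_{i=1}^n\frac{F(y+\Delta u_i)-F(y-\Delta u_i)}{2\Delta}\,u_i^T,\qquad W=\tfrac12(A-A^T).$$

We use two standard facts, valid for $n\ge3$.

- A $\Lambda$-Lipschitz real function on the unit sphere has variance at most $\Lambda^2/(n-1)$; see [11].
- If a real function $\phi$ on $SO(n)$ is $\Lambda$-Lipschitz for the Frobenius norm, then $\Pr(\phi\ge\mathbb E\phi+t\Lambda)\le e^{-cnt^2}$ for $t>0$, where $c>0$ is absolute [14, Theorem 5.17].

**Lemma 4.1** *Assume* (1) *on $R^n$. There is an absolute constant $C_1$ such that, for each $y$ and $\Delta$, with probability at least $1/2$,*

$$\|F(z)-F(y)-W(z-y)\|\le C_1L\ln(2n)\,\Delta \tag{14}$$

*holds simultaneously for all $z\in B(y,\Delta)$.*

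*Proof.* Take a smooth, even, unimodal probability density supported in $[-\Delta/n,\Delta/n]$ and bounded by $n/\Delta$. Let $\varphi$ be the product of $n$ copies of it, and put $\tilde F=F*\varphi$. Since $\varphi$ is even and supported in $B(0,\Delta/\sqrt n)$, Lemma 2.2 gives

$$\|\tilde F(x)-F(x)\|\le2L\Delta/\sqrt n\quad\text{for all }x. \tag{15}$$

The symmetric part $\tilde S=S*\varphi$ satisfies (1). It is Lipschitz with constant $2n^{3/2}L/\Delta$, because $\int|\partial_h\varphi|\le2n^{3/2}\|h\|/\Delta$. The classical identity

$$\langle\tilde F''[a,b],c\rangle=\langle(\partial_a\tilde S)b,c\rangle+\langle(\partial_b\tilde S)a,c\rangle-\langle(\partial_c\tilde S)a,b\rangle$$

shows that $\tilde F'$ is Lipschitz with constant $6n^{3/2}L/\Delta$.

Put $\Lambda=16L\ln(1+12n^{3/2})$. By Lemma 2.3, the Taylor remainder of $\tilde F$ satisfies $\|\tilde e(a,b)\|\le\Lambda\|a-b\|/4$ whenever $\|a-b\|\le2\Delta$. Let $D=\tilde F'(y)$. We have

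$$(\tilde F'(x)-D)h=\tilde e(y,x+h)-\tilde e(y,x)-\tilde e(x,x+h).$$

Taking $\|h\|=\Delta$, we obtain $\|\tilde F'(x)-D\|\le\Lambda$ on $B(y,\Delta)$.

It follows that

$$g(u)=\frac{\tilde F(y+\Delta u)-\tilde F(y-\Delta u)}{2\Delta}-Du$$

is odd and $\Lambda$-Lipschitz on the unit ball. By (15), $A-D$ differs from $\sum_i g(u_i)u_i^T$ by at most $2L$ in Frobenius norm. The operator norm of that sum is $\sup_{\|b\|=1}\phi_b(U)$, where

$$\phi_b(U)=\Big(\sum_i\langle g(u_i),b\rangle^2\Big)^{1/2}.$$

For $n\le2$, this is at most $2\Lambda$. For $n\ge3$, each $\phi_b$ is $\Lambda$-Lipschitz, and $\mathbb E\phi_b^2\le2\Lambda^2$ because $g$ is odd. The supremum is at most twice the maximum over a $\frac12$-net of the sphere, which can be chosen with at most $5^n$ points. Concentration and a union bound give $\|A-D\|=O(\Lambda)$ with probability at least $1/2$.

Finally, $\|W-D\|\le\|A-D\|+L$. Together with (15) and the bound for $\tilde e(y,z)$, this proves (14). □

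Modify Algorithm 3.1 as follows. Use the constant function $\omega=C_1L\ln(2n)$. In each subproblem (6), replace $F'(y)$ by a fresh matrix $W$, and redraw it until the resulting $z$ satisfies (14). Continue Step 2 until $\rho\le\varepsilon$, and omit Step 3.

**Theorem 4.3** *Assume only* (1), *on $R^n$ and with $\mu>0$. Let $\|x^0-x^*\|\le R$ and $0<\varepsilon\le R$. The modified algorithm almost surely returns $x\in X$ with $\|x-x^*\|\le\varepsilon$. The expected number of subproblems is*

$$O\big(\kappa\ln(2n)\ln(2R/\varepsilon)\big).$$

*Each uses at most $2n+2$ values of $F$, obtained in two parallel rounds.*

*Proof.* The subproblems remain strongly monotone because $W$ is skew-symmetric. Section 3 uses the linearization only through this property and inequality (5), which follows from (14) at accepted steps. Its results therefore apply to the accepted steps, with $K(\gamma,\rho)=\max\{1,16\omega/\gamma\}$.

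Steps 0 and 1 now cost $O(\omega/\mu)$, by a geometric sum. Each of the $O(\ln(2R/\varepsilon))$ stages of Step 2 also costs $O(\omega/\mu)$. By Lemma 4.1, an accepted step needs at most two draws in conditional expectation. □

## 5. Lower bounds

In this section $X=R^n$ and $x^0=0$. A *local method* works in rounds. In each round it chooses at most $P$ points, depending on earlier answers and possibly on a random seed. It receives the values of $F$ and all its derivatives at these points. After the last round it outputs a point $x$. There is no restriction on the location of the points or on computation.

Split $R^n$ into factors of dimensions $\lceil n/2\rceil$ and $\lfloor n/2\rfloor$, and let $\Sigma=\mathrm{diag}(I,-I)$. A *saddle mapping* is a mapping $\Sigma\nabla\mathcal L$ with $\mathcal L$ convex-concave and $C^\infty$.

We hide a chain of coordinates by a random rotation, following Nemirovski [16]. Distant queries are handled by the contraction onto a ball used in [4]. The links of our chain are truncations of the classical function $ab\ln(a^2+b^2)$, whose pure second derivatives are bounded while its mixed derivative is not.

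**Proposition 5.1** *There is an absolute constant $C_2>1$ with the following property. Let $\mu,R>0$, let $q,m,h$ be positive integers, and let*

$$n\ge C_2q^4e^{3(m+h)}\ln(2P).$$

*For every local method with $k=qmh$ rounds there is a saddle mapping $F$ such that*

$$\mu I\preceq S\preceq C_2\mu qI,\qquad \|F'\|\le C_2\mu qm,\qquad \mathrm{Lip}(F')\le C_2\frac\mu Rq^{5/2}e^{2m+h}, \tag{16}$$

*its zero satisfies $\|x^*\|\le R$, and $\|x-x^*\|>Re^{-h-2}$ with probability at least $1/2$. For deterministic methods with $P=1$, the condition $n\ge8k$ suffices.*

*Proof.* We divide the proof into four parts.

*Part 1. Construction.* Fix a smooth nondecreasing function $\chi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Define $\eta$, $\phi$ and an even function $\zeta$ by

$$\eta(0)=0,\qquad r\eta'(r)=\chi(\ln r)\,\chi(m+2-\ln r),\qquad \phi(a,b)=ab\,\eta\big(\sqrt{a^2+b^2}\big),$$

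$$\zeta(0)=\zeta'(0)=0,\qquad \zeta''(a)=\chi(|a|-e^{m+2}).$$

The function $\eta$ vanishes for $r\le1$ and equals a constant $\bar\eta\in[m,m+2]$ for $r\ge e^{m+2}$. Moreover, $\eta^{(j)}(r)=O(r^{-j})$ for $j=1,2,3$. Hence, for an absolute constant $c_0\ge1$,

$$|\phi_{aa}|,\ |\phi_{bb}|,\ \|\nabla^3\phi\|,\ |\zeta'''|\le c_0,\qquad \|\nabla^2\phi\|\le c_0m.$$

The function $2\phi-a\phi_a-b\phi_b=-ab\,r\eta'(r)$ vanishes for $r\ge e^{m+2}$, and its gradient is $O(e^m)$. For $a\ge0$ we also have

$$0\le a-\zeta'(a)\le e^{m+3},\qquad |\zeta'(a)-a\zeta''(a)|\le e^{m+3}.$$

Put

$$K=qm,\quad N=k+K,\quad \beta=2\mu q,\quad \xi_i=\frac R{\sqrt K}e^{-i/K},\quad \tau=\frac{c_1e^{-m}\xi_N}q,$$

where $c_1>0$ is a small absolute constant chosen below. Note that $N\xi_N^2\le\sum_{i=1}^N\xi_i^2\le R^2/2$.

Let $\sigma_i=(-1)^{i+1}$, and let $u_1,\dots,u_N$ be orthonormal vectors with $\Sigma u_i=\sigma_iu_i$. For parameters $\theta_i\in[0,1]$, and with $p_i=\langle p,u_i\rangle/\tau$, set

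$$\psi(p)=\beta\tau^2\Big(\sum_{i=1}^{N-1}\sigma_i\theta_i\,\phi(p_i,p_{i+1})-2c_0\sum_{i=1}^N\sigma_i\,\zeta(p_i)\Big).$$

Let $s(x)=(1+\|x\|^2/R^2)^{1/2}$ and $p(x)=x/s(x)$. The mapping $p$ is a nonexpansive bijection onto the open ball of radius $R$. For a constant $b_0$, define

$$\mathcal L(x)=(\mu+c_0\beta)\langle x,\Sigma x\rangle+s(x)^2\psi(p(x))-b_0\langle u_1,x\rangle,\qquad F=\Sigma\nabla\mathcal L.$$

*Part 2. Verification of* (16). Put

$$w(p)=2\psi(p)-\langle\nabla\psi(p),p\rangle,\qquad v(p)=\nabla w(p)=\nabla\psi(p)-\nabla^2\psi(p)p.$$

Each coordinate $\langle v,u_i\rangle$ is $O(\beta\tau e^m)$, so $\|v\|=O(c_1\mu R)$. We choose $c_1$ so small that

$$\|v\|\le\frac{\mu R}4,\qquad \tau e^{m+3}\le\xi_N,\qquad 2c_0\beta\tau e^{m+3}\le\mu\xi_N. \tag{17}$$

Since $w(0)=0$, we then have $|w|\le\mu R^2/4$ on $B(0,R)$.

Differentiation gives, with $p=p(x)$,

$$F(x)=s(x)\Big[(2\mu+2c_0\beta)p+\Sigma\Big(\nabla\psi+\frac{wp}{R^2}\Big)\Big]-b_0u_1, \tag{18}$$

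$$F'(x)=(2\mu+2c_0\beta)I+\Sigma\nabla^2\psi+\frac{\Sigma}{R^2}\Big(vp^T+pv^T+wI-\frac{\langle v,p\rangle}{R^2}pp^T\Big). \tag{19}$$

The last term of (19) has norm at most $\mu$.

The Hessian of $\psi$ is tridiagonal in the vectors $u_i$, and the signs $\sigma_i$ alternate. So the symmetric part of $\Sigma\nabla^2\psi$ is diagonal, with entries

$$\beta\big(\theta_j\phi_{aa}(p_j,p_{j+1})-\theta_{j-1}\phi_{bb}(p_{j-1},p_j)-2c_0\zeta''(p_j)\big),$$

where $\theta_0=\theta_N=0$. If $\zeta''(p_j)\ne0$, then $|p_j|>e^{m+2}$ and the first two terms vanish. Every entry therefore has absolute value at most $2c_0\beta$. It follows that

$$\mu I\preceq S\preceq(3\mu+4c_0\beta)I.$$

In particular, $\mathcal L$ is convex-concave.

The links with even indices act on mutually orthogonal planes, and so do those with odd indices. Hence $\|\nabla^2\psi\|=O(\beta m)$ and $\|\nabla^3\psi\|=O(\beta/\tau)$. On $B(0,R)$, the latter bound gives $\|v'\|=O(\beta R/\tau)$ and $\|v\|=O(\beta R^2/\tau)$. The right-hand side of (19) is thus $O(\beta/\tau)$-Lipschitz in $p$, and so also in $x$. Since

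$$\beta/\tau=O\big(\mu q^{5/2}m^{1/2}e^{m+h}/R\big),$$

all of (16) follows.

*Part 3. The solution.* Let $p^*=\sum_i\xi_iu_i$, and define $x^*$ by $p(x^*)=p^*$. From $\|p^*\|^2\le R^2/2$ we get $\|x^*\|\le R$.

By (17), all links are bilinear near $p^*$. Thus $w(p^*)$ does not depend on the $\theta_i$. At $p^*$, the $u_j$-component of the bracket in (18) is

$$d_j\xi_j+\beta\bar\eta\,(\theta_j\xi_{j+1}-\theta_{j-1}\xi_{j-1}), \tag{20}$$

where

$$d_j=2\mu+\sigma_j\frac{w(p^*)}{R^2}+2c_0\beta\Big(1-\frac{\tau\zeta'(\xi_j/\tau)}{\xi_j}\Big)\in[\mu,4\mu].$$

For $1\le i<N$, choose

$$\theta_i=\frac1{\beta\bar\eta\,\xi_i\xi_{i+1}}\sum_{j=i+1}^Nd_j\xi_j^2.$$

These values are admissible, because

$$0\le\theta_i\le\frac{4\mu}{\beta m}\cdot\frac1{2\sinh(1/K)}\le1.$$

With this choice, (20) vanishes for $j\ge2$. Choose $b_0$ to cancel the first component in (18). Then $F(x^*)=0$. Neither $b_0$ nor the $\theta_i$ depend on the vectors $u_i$.

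*Part 4. The information obtained by the method.* Let $F^{(j)}$ be obtained by deleting from $\psi$ all terms that involve some $u_i$ with $i>j$. It depends only on $u_1,\dots,u_j$. It agrees with $F$ near every point $x$ satisfying

$$|\langle p(x),u_i\rangle|<\tau/2\quad\text{for all }i\ge j. \tag{21}$$

Choose the odd and the even vectors as independent uniform orthonormal frames in their factors. Simulate the method by answering round $j$ with $F^{(j)}$, and regard the output as a query in round $k+1$. The queries of round $j$ then depend only on the seed and on $u_1,\dots,u_{j-1}$.

Conditionally on these data, each $u_i$ with $i\ge j$ is uniform on the unit sphere of a subspace of dimension at least $n/4$. The standard spherical cap estimate shows that a given inequality in (21) fails with probability at most $2\exp(-n\tau^2/(32R^2))$. There are at most $N^2P$ such inequalities. Since

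$$(R/\tau)^2=O(q^3me^{2m+2h}),\qquad N\le2qmh,$$

they all hold with probability at least $1/2$ if $C_2$ is large.

On this event, the simulation coincides with the actual run on $F$. The output satisfies (21) with $j=k+1$. Since $\tau\le\xi_N$,

$$\|x-x^*\|\ge\|p(x)-p^*\|\ge\tfrac12\sqrt K\,\xi_N>Re^{-h-2}.$$

By Fubini's theorem, for some fixed choice of the frames this has probability at least $1/2$ over the seed.

For a deterministic method with $P=1$, choose $u_j$ after the query of round $j$. Take it in the prescribed factor, orthogonal to all queries so far and to $u_1,\dots,u_{j-1}$. Choose the remaining vectors in the same way after the output. This is possible when $\lfloor n/2\rfloor\ge N+k+1$, and in particular when $n\ge8k$. Then (21) always holds. □

**Theorem 5.1** *There are absolute constants $c,C>0$ such that the following statements hold. In each case, for every local method there is a saddle mapping satisfying the indicated assumptions, with $\|x^*\|\le R$, for which the conclusion holds with probability at least $1/2$.*

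(i) *Let $\kappa,Q\ge C$, and let $n$ be sufficiently large in terms of $\kappa,Q,P$. Under* (1)–(3), *a method with at most $c\mathcal N$ rounds has $\|x-x^*\|>\mu/M$.*

(ii) *Let $LR/\varepsilon\ge C$ and $MR^2/\varepsilon\ge C$, and let $n$ be sufficiently large in terms of these ratios and $P$. Under* (1)–(3) *with $\mu=0$, a method with at most $c\,\mathcal K(\varepsilon/R,R)$ rounds has $\|F(x)\|>\varepsilon$.*

(iii) *Let $\kappa$ and $R/\varepsilon$ lie in $[C,n^{1/12}]$, and let $P\le\exp(n^{1/12})$. Under* (1) *alone, a method with at most $c\,\kappa\ln n\,\ln(R/\varepsilon)$ rounds has $\|x-x^*\|>\varepsilon$.*

(iv) *Let $\kappa\ge C$ and $n\ge8$. Under* (1) *alone, a deterministic method with $P=1$ and at most $n/8$ rounds has $\|x-x^*\|>Re^{-3}$.*

*Proof.* We apply Proposition 5.1.

(i) Put $Q'=Q/(C_2e^3)$ and

$$q=\Big\lfloor\min\Big\{\frac\kappa{C_2},(Q')^{2/5}\Big\}\Big\rfloor,\qquad h=1+\Big\lfloor\frac13\ln\frac{Q'}{q^{5/2}}\Big\rfloor,\qquad m=\min\Big\{h,\Big\lfloor\frac{\kappa_1}{C_2q}\Big\rfloor\Big\},$$

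with $m=h$ if $\kappa_1=\infty$. For large $C$ these are positive integers, and (16) implies (1)–(3).

With $t=Q^{2/5}/\kappa$, we have $q\asymp\kappa\min\{1,t\}$ and $h\asymp1+\ell$. Hence

$$qh\asymp\kappa\ell,\qquad qm\asymp\min\{\kappa\ell,\kappa_1\},\qquad qmh\asymp\mathcal N.$$

Finally, $Q\ge C_2e^{2m+h}>e^{h+2}$, so $Re^{-h-2}>\mu/M$.

(ii) Use the construction with modulus $\mu=21\varepsilon/R$. Choose $q$ and $m$ as in (i), and then take $h=1$. By (13), $qm\asymp\mathcal K(\varepsilon/R,R)$. Strong monotonicity gives $\|F(x)\|\ge\mu\|x-x^*\|>21e^{-3}\varepsilon>\varepsilon$.

(iii) Take

$$q=\lfloor\kappa/C_2\rfloor,\qquad m=\lfloor\tfrac1{12}\ln n\rfloor,\qquad h=\lceil\ln(R/\varepsilon)\rceil-3.$$

The required dimension is at most $2C_2n^{11/12}$, which is at most $n$ for large $C$. Moreover, $qmh\asymp\kappa\ln n\,\ln(R/\varepsilon)$ and $Re^{-h-2}>\varepsilon$.

(iv) Take $q=h=1$ and $m=\lfloor n/8\rfloor$. □

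## 6. Concluding remarks

In their stated ranges, parts (i), (ii) and (iii) of Theorem 5.1 match Theorems 4.1, 4.2 and 4.3 up to absolute factors. The eigenvalue bounds on the symmetric part of the Jacobian thus control the global complexity up to logarithms, and these logarithms are necessary even for saddle problems.

Part (iv) shows that exact derivatives can be poor models when the Jacobian has no known modulus of continuity. A deterministic method using one exact Jacobian per step then needs order $n$ steps for a fixed reduction of the error. One random difference Jacobian per step achieves the same reduction in $O(\ln n)$ steps for fixed $\kappa$. We do not know the complexity of randomized methods with exact Jacobians in this setting.

Our bounds count evaluations and strongly monotone affine subproblems, not arithmetic operations, and the algorithm uses the problem constants as input. The optimality asserted for Theorem 4.1 concerns the steps needed to reach distance $\mu/M$. We have not considered lower bounds for the final quadratic phase.
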